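\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Pen}{\mathsf P}
\newcommand{\Pbc}{\Pi_{\mathrm{bc}}}
\newcommand{\Prel}{\Pi_{\mathrm{rel}}}
\newcommand{\cPrel}{\overline{\Pi}_{\mathrm{rel}}}
\newcommand{\Mbc}{\mathcal M_{\mathrm{bc}}}
\newcommand{\cMbc}{\overline{\mathcal M}_{\mathrm{bc}}}
\newcommand{\Wbc}{W_{\mathrm{bc}}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\ }

\title{Consistency of KL-Relaxed Bi-causal Optimal Transport\\ via Kernel Rounding}
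\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bi-causal optimal transport (OT) can be relaxed by replacing its constraints on the one-step transitions with Kullback--Leibler (KL) penalties. The $\Gamma$-convergence theorem of Cao, Hoekstra, Xu, Xu, and Zhang asserts that the relaxed values and almost minimizers recover those of the constrained problem as the penalty weight grows. We show that this theorem is false as stated, and we give a short proof of what is true. With the original penalty, the conclusions hold for all admissible costs if and only if, at each step before the last, one of the two processes has discrete transitions. If the same KL terms are averaged under the candidate coupling instead of the product of the marginals, the conclusions hold under the original hypotheses alone. Both positive results follow from one construction, which rounds each transition kernel to an exact coupling. The argument needs no semicontinuity of the penalty, no dynamic programming, and no $\Gamma$-convergence theory. For the corrected penalty and bounded costs, it also bounds the error by $\mathcal O(1/\beta)$, where $\beta$ is the penalty weight.
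\end{abstract}

\section{Introduction}

Bi-causal optimal transport (OT) looks for the cheapest way to run two stochastic processes side by side without letting either see the future of the other \citep{BBLZ,Las}. In discrete time this is a constraint on every step: given the joint past, each process must draw its next state from its own transition law.

These constraints are expensive to enforce on continuous state spaces. \citet{Cao} therefore replace them with Kullback--Leibler (KL) penalties of weight $\beta$ and minimize the result by policy gradients. Their Theorem~1 is what links this method to bi-causal OT. It states that, for Markov marginals and nonnegative lower semi-continuous costs, (i) the relaxed values converge to the bi-causal value as $\beta\to\infty$, and (ii) weak limit points of almost minimizers are optimal bi-causal couplings.

The obstacle to proving this is that the penalty is averaged under the \emph{product} of the marginals, while the cost is averaged under the candidate coupling. A candidate can concentrate on states that the product rarely visits and violate the constraints there almost for free. In fact both (i) and (ii) can fail (Example~\ref{ex}), so the theorem cannot be proved exactly as printed.

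\paragraph{Our work and contributions.}
We prove (i) and (ii) for every pair of marginals for which they hold for all costs, and for arbitrary marginals after one change to the penalty.

\emph{A short proof of consistency.}
An explicit formula rounds any path law to a bi-causal coupling, and Pinsker's inequality bounds the mass that is moved (Lemma~\ref{lem:round}). Almost minimizers therefore approach a compact feasible set, and both conclusions follow from one chain of inequalities (Theorem~\ref{thm:main}). This replaces the Donsker--Varadhan formula, the lower semi-continuity of the penalty, the two $\Gamma$-limit bounds, the separate tightness argument, and the abstract convergence theorem in \citet[Appendix~B.1]{Cao}. It also gives a rate (Corollary~\ref{cor:rate}).

\emph{The exact scope of the original penalty.}
The original penalty is consistent for all costs precisely when, at each step before the last, one of the two transition kernels is discrete (Theorems~\ref{thm:main} and~\ref{thm:sharp}). It is consistent for arbitrary marginals if each marginal kernel of the candidate depends only on its own past, as in the architecture implemented by \citet{Cao}.

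\paragraph{Related literature.}
We know of no other proof or correction of the theorem of \citet{Cao}, but the tools we use are known. The rounding step is a variant for general measures of Algorithm~2 of \citet{AWR}. Closest to our argument are \citet{Calo24,Calo25}, who apply that algorithm to the transition couplings of finite Markov chains and bound the error by the constraint violations under the candidate's occupancy measure. We sum the one-step errors along a common sub-probability measure, as \citet{AHP} and \citet{BZ} do for the adapted total variation of \citet{EP}. The combination with Pinsker's inequality and Cauchy--Schwarz is also that of \citet{BZ}.

A second strand concerns the constrained problem. Compactness of the set of bi-causal couplings appears in \citet{Las} and \citet{BL}. The reduction to Markov couplings uses a classical device from control \citep{DS}; for bi-causal versions see \citet{Mou} and \citet{EK}. We include proofs of both facts. Finally, the mechanism behind our counterexamples is familiar as distribution shift in imitation learning \citep{RB}.

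\paragraph{Paper organization.}
Section~\ref{sec:bc} describes the constrained problem. Section~\ref{sec:rel} presents the relaxation, the counterexample, and the consistency theorem. Section~\ref{sec:sharp} shows that the discreteness condition is necessary, and Section~\ref{sec:disc} concludes. Appendices~\ref{app:bc} and~\ref{app:rel} contain the entire proof of consistency. Appendix~\ref{app:sharp} is needed only for the converse.

\section{Bi-causal transport between Markov laws}\label{sec:bc}

This section fixes notation and records the two properties of the constrained problem that we need.

\subsection{Set-up and notation}

\paragraph{Marginal laws.}
Let $S=\mathbb R^d$. Let $\mu,\mu'$ be Markov laws on $S^{N+1}$ with Borel transition kernels $T_n,T_n'$, $1\le n\le N$, and time-$n$ marginals $\mu_n,\mu_n'$. Put $\rho=\mu\otimes\mu'$. On the space of pairs of paths, write $Z_n=(Y_n,Y_n')$ for the state and $H_n=(Z_0,\dots,Z_{n-1})$ for the history before step $n$. For a value $h$ of $H_n$, set $T_n(h)=T_n(\cdot\,|\,y_{n-1})$ and $T_n'(h)=T_n'(\cdot\,|\,y_{n-1}')$. The history $H_0$ is empty, and $T_0=\mu_0$, $T_0'=\mu_0'$.

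\paragraph{Couplings and kernels.}
Every law $\pi$ of $(Z_0,\dots,Z_N)$ factorizes as $\pi=Q_0\otimes\cdots\otimes Q_N$, where the Borel kernel $Q_n(h)$ is the law of $Z_n$ given $H_n=h$. Superscripts $(1),(2)$ denote the marginals of a measure on $S\times S$. The law $\pi$ belongs to the set $\Pbc$ of \emph{bi-causal couplings} if
\begin{equation}\label{eq:bc}
Q_n^{(1)}(h)=T_n(h),\qquad Q_n^{(2)}(h)=T_n'(h)
\end{equation}
for all $0\le n\le N$ and $\pi$-almost every $h$. Such a law lies in the set $\Pi(\mu,\mu')$ of couplings of $\mu$ and $\mu'$.

Let $\Prel$ be the set of all Markov laws, that is, those with kernels that depend on $h$ only through $z_{n-1}$. Let $\Mbc=\Pbc\cap\Prel$. For $\pi\in\Mbc$ we choose Markov kernels satisfying \eqref{eq:bc} for \emph{every} $h$, by using $T_n\otimes T_n'$ on the exceptional null set. A bar denotes weak closure.

\paragraph{The transport problem.}
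Given costs $c_0,\dots,c_N$ on $S\times S$, define
\[
J(\pi)=\E_\pi\Big[\sum_{n=0}^Nc_n(Z_n)\Big],\qquad \Wbc=\inf_{\pi\in\Pbc}J(\pi).
\]
We work under the hypothesis of \citet[Assumption~1]{Cao}. The costs may be unbounded and the kernels may be discontinuous.

\begin{assumption}\label{asm:cost}
Each $c_n$ is nonnegative and lower semi-continuous, and $\inf_{\Mbc}J<\infty$.
\end{assumption}

\paragraph{Standard facts.}
The set $\Pi(\mu,\mu')$ is weakly compact by Prokhorov's theorem, and $J$ is weakly lower semi-continuous by the Portmanteau theorem. We write $|\nu|$ for the mass of a measure $\nu$. For probability measures, $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$, and $\KL(\nu,\nu')=\int\log(\dd\nu/\dd\nu')\,\dd\nu$ if $\nu\ll\nu'$ and $+\infty$ otherwise. Pinsker's inequality states that $\TV\le\sqrt{\KL/2}$.

\subsection{Compactness and Markov optimizers}

A bi-causal coupling of Markov laws need not be Markov \citep[Example~2.4]{EK}, so we do not identify $\Pbc$ with $\Mbc$. The following is enough.

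\begin{lemma}[The constrained problem]\label{lem:bc}
The set $\Pbc$ is weakly compact. Under Assumption~\ref{asm:cost},
\[
\Wbc=\min_{\Mbc}J=\min_{\cMbc}J .
\]
\end{lemma}

\section{KL-relaxed problem}\label{sec:rel}

We now define the relaxation, show how the original statement fails, and state the consistency theorem.

\subsection{Relaxed formulation}

\paragraph{KL penalties.}
For $\pi=Q_0\otimes\cdots\otimes Q_N$, measure the violation of \eqref{eq:bc} at $h$ by
\[
k_n(h)=\KL\big(T_n(h),Q_n^{(1)}(h)\big)+\KL\big(T_n'(h),Q_n^{(2)}(h)\big).
\]
Averaging under a path law $\nu$ gives
\[
\Pen_\nu(\pi)=\sum_{n=0}^N\E_\nu[k_n(H_n)].
\]
The penalty of \citet{Cao} is the \emph{reference penalty} $\Pen_\rho(\pi)$. We call $\Pen_\pi(\pi)$ the \emph{on-policy penalty}. The reference penalty can depend on the values of the kernels on $\pi$-null sets, so we regard each law as given together with its kernels, which are Markov if the law is. Apart from the choice made above for $\Mbc$, our results hold for any choice of versions.

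\paragraph{Relaxed values.}
Let $\Pen$ be one of these two penalties, and let $\mathcal A\supseteq\Mbc$ be any class of path laws. Define
\[
F_\beta(\pi)=J(\pi)+\beta\,\Pen(\pi),\qquad W_\beta=\inf_{\pi\in\mathcal A}F_\beta(\pi).
\]
Laws $\pi^\beta\in\mathcal A$ are \emph{almost minimizers} if $F_\beta(\pi^\beta)\le W_\beta+\epsilon_\beta$, where $\epsilon_\beta\to0$ as $\beta\to\infty$. Theorem~1 of \citet{Cao} concerns the reference penalty and $\mathcal A=\cPrel$. It claims, under Assumption~\ref{asm:cost} alone, that $W_\beta\to\min_{\cMbc}J$ and that limit points of almost minimizers are optimal.

\begin{example}[Both claims can fail]\label{ex}
Take $d=N=1$. Under $\mu$ and $\mu'$, let $Y_0$ and $Y_0'$ be uniform on $[0,1)$, and let $Y_1=0$ and $Y_1'=1$. Take $c_0=0$ and $c_1(y,y')=1\wedge|y-y'|$. Every coupling has cost $1$.

For $m\ge2$, the set $\Delta_m=\bigcup_{i=1}^m[\frac{i-1}m,\frac im)^2$ has area $1/m$. Define $\pi^m\in\Prel$ as follows. Its initial law has density $\frac1m+(m-1)\mathbf 1_{\Delta_m}$ on $[0,1)^2$, and its kernel is
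\[
Q_1(z_0)=\begin{cases}\frac1m\,\delta_{(0,1)}+(1-\frac1m)\,\delta_{(0,0)},&z_0\in\Delta_m,\\[2pt] \delta_{(0,1)},&z_0\notin\Delta_m.\end{cases}
\]
The initial marginals are uniform, so $k_0=0$. Also $k_1=(\log m)\mathbf 1_{\Delta_m}$, and $Z_1=(0,0)$ with probability at least $(1-\frac1m)^2\ge1-\frac2m$. Hence
\[
J(\pi^m)\le\frac2m,\qquad \Pen_\rho(\pi^m)=\frac{\log m}{m}.
\]
Thus $W_\beta=0$ for every $\beta$, while $\Wbc=1$. Choosing $m=m(\beta)$ with $(2+\beta\log m)/m\le1/\beta$ gives almost minimizers. They converge to the law of $Z_0=(U,U)$, $Z_1=(0,0)$ with $U$ uniform, which is not a coupling of $\mu$ and $\mu'$.
\end{example}

Since $\pi^m\ge\rho/m^2$, its kernel is determined $\rho$-almost everywhere, and no convention about null sets affects the example. The example also locates an error in the original proof. Step~4 of \citet[Appendix~B.1]{Cao} bounds the total variation between $\mu'$ and the second path marginal of $\pi$ by a quantity that here equals $\sqrt{(\log m)/(2m)}$. For $\pi^m$ that distance is at least $1-2/m$.

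\subsection{Consistency: rounding to a bi-causal coupling}

The whole proof of consistency rests on the following estimate.

\begin{lemma}[Kernel rounding]\label{lem:round}
For every $\pi=Q_0\otimes\cdots\otimes Q_N$ there is $\gamma=R_0\otimes\cdots\otimes R_N\in\Pbc$, whose kernels satisfy \eqref{eq:bc} for every $h$, such that
\begin{equation}\label{eq:round}
\TV(\pi,\gamma)\le\sum_{n=0}^N\E_\nu\Big[1\wedge\sqrt{k_n(H_n)}\Big]\qquad\text{for both }\nu=\pi\text{ and }\nu=\gamma .
\end{equation}
If the kernels $Q_n$ are Markov, then $\gamma\in\Mbc$.
\end{lemma}

The choice $\nu=\pi$ matches the on-policy penalty. For the reference penalty we take $\nu=\gamma$ and compare $\gamma$ with $\rho$, which the next condition allows. Call $T_n$ \emph{discrete} if the measure $T_n(H_n)$ is $\rho$-almost surely purely atomic, and likewise for $T_n'$.

\begin{assumption}\label{asm:disc}
For each $0\le n<N$, at least one of $T_n$ and $T_n'$ is discrete.
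\end{assumption}

\begin{theorem}[Consistency]\label{thm:main}
Let Assumption~\ref{asm:cost} hold, and let $\mathcal A\supseteq\Mbc$. Suppose that one of the following is true.
\begin{enumerate}
\item[(a)] $\Pen$ is the on-policy penalty.
\item[(b)] $\Pen$ is the reference penalty, and Assumption~\ref{asm:disc} holds.
\item[(c)] $\Pen$ is the reference penalty, and for every law in $\mathcal A$ and every $n$, the kernel $Q_n^{(1)}$ depends only on $(y_0,\dots,y_{n-1})$ and $Q_n^{(2)}$ only on $(y_0',\dots,y_{n-1}')$.
\end{enumerate}
Then the following conclusions hold.
\begin{enumerate}
\item[(i)] $W_\beta\to\Wbc=\min_{\cMbc}J$ as $\beta\to\infty$.
\item[(ii)] Every sequence of almost minimizers with $\beta\to\infty$ has a weak limit point. Every such limit point $\pi^*$ lies in $\Pbc$ and satisfies $J(\pi^*)=\Wbc$. If the almost minimizers are Markov, then $\pi^*\in\cMbc$.
\end{enumerate}
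\end{theorem}

\begin{remark}[Proof sketch]
An optimal Markov coupling pays no penalty, so almost minimizers have penalty $\mathcal O(1/\beta)$. By Lemma~\ref{lem:round}, their total variation distance to the compact set $\Pbc$ tends to zero. Limit points therefore exist and are feasible, and lower semi-continuity of $J$ gives $\Wbc\le J(\pi^*)\le\lim_\beta W_\beta\le\Wbc$.
\end{remark}

Cases (a) and (b) include $\mathcal A=\cPrel$. Case (a) keeps the original hypotheses and changes only the averaging measure. Case (b) keeps the original functional and adds the weakest possible hypothesis on the marginals, as Section~\ref{sec:sharp} shows. In cases (a) and (c) the proof is quantitative.

\begin{corollary}[Rate in $\beta$]\label{cor:rate}
In cases (a) and (c), if $\sum_nc_n\le M$, then for every $\beta>0$,
\[
0\le\Wbc-W_\beta\le\frac{(N+1)M^2}{4\beta}.
\]
\end{corollary}

\begin{remark}[Non-Markov laws in the closure]
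\citet{Cao} define their penalty on $\Prel$ and then use it on $\cPrel$. We have extended it by conditioning on the whole history. One could instead condition on the last state only. This assigns to $\pi$ the value $F_\beta(\pi^\flat)$, where $\pi^\flat$ is the Markov law with the same consecutive two-time marginals (Appendix~\ref{app:bc}).

In cases (a) and (b), Theorem~\ref{thm:main} with $\mathcal A=\Prel$ gives (i) for this reading too. It also gives $J(\pi^*)=\Wbc$, because a subsequence of $(\pi^\beta)^\flat$ converges to an optimal coupling under which each $Z_n$ has the same law as under $\pi^*$.

Feasibility of $\pi^*$, however, is false under this reading even for finite chains. Take $N=2$, zero costs, and $\mu=\mu'$ the law of three independent fair bits. Let $\pi$ make all coordinates independent fair bits, except that $Y_2=Y_0$. Then $\pi\in\cPrel$, since replacing $Y_1$ by $Y_1+\eta Y_0$ with $0<\eta<1$ makes it Markov. It is a minimizer because $\pi^\flat=\rho$, but it is not a coupling of $\mu$ and $\mu'$.
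\end{remark}

\section{Sharpness for the reference penalty}\label{sec:sharp}

The failure in Example~\ref{ex} occurs for every pair of marginals outside case (b).

\begin{theorem}[Necessity of discreteness]\label{thm:sharp}
Let $\Pen$ be the reference penalty, and let $\mathcal A$ be $\Prel$ or $\cPrel$. If Assumption~\ref{asm:disc} fails, there are continuous costs $c_n:S\times S\to[0,1]$ with $\sup_\beta W_\beta<\Wbc$.
\end{theorem}

\begin{remark}[Proof sketch]
Suppose both kernels have a nonatomic part at step $n$, and color small cubes of $S$ at random with many colors. The two states rarely share a color under $\rho$, but a bi-causal coupling can match their colors with probability bounded away from zero. The matching event then plays the role of $\Delta_m$.
\end{remark}

In particular, the original statement fails for some cost whenever $N\ge1$ and both initial laws have densities.

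\section{Discussion}\label{sec:disc}

A penalty on transition kernels enforces bi-causality when it controls the violations along the paths of the candidate or of its rounding. The on-policy penalty always does so. The reference penalty does so under a condition on the marginals or on the class of candidates.

The normalizing flows of \citet[Appendix~E]{Cao} condition each marginal on its own previous state. They thus belong to the class in case (c), where the mechanism of Example~\ref{ex} is unavailable, and the limit of their relaxed values is at least $\Wbc$. Whether a particular parametric family attains $\Wbc$ is a separate approximation question, which we do not address.

\appendix

\section{Omitted proofs in Section~\ref{sec:bc}}\label{app:bc}

\subsection{Proof of Lemma~\ref{lem:bc}}

\step{Step 1: Compactness.}
A law $\pi\in\Pi(\mu,\mu')$ is bi-causal if and only if, for all $1\le n\le N$ and all bounded continuous $f,g$,
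\begin{equation}\label{eq:test}
\E_\pi\big[g(H_n)\big(f(Y_n)-T_nf(Y_{n-1})\big)\big]=0,
\end{equation}
and the same holds for $Y'$ and $T_n'$. Here $T_nf(y)=\int f\,\dd T_n(\cdot\,|\,y)$. Replacing $T_nf$ by a bounded continuous $\varphi$ changes the left side by at most $\|g\|_\infty\|T_nf-\varphi\|_{L^1(\mu_{n-1})}$. This bound does not depend on $\pi$, and it can be made arbitrarily small because such $\varphi$ are dense in $L^1(\mu_{n-1})$. The left side of \eqref{eq:test} is thus a uniform limit of weakly continuous functions on $\Pi(\mu,\mu')$. Hence $\Pbc$ is closed in this compact set.

\step{Step 2: A Markov optimizer.}
For any path law $\pi$, let $\pi^\flat$ be the Markov law with the same initial law and with kernels $\mathrm{Law}_\pi(Z_n\,|\,Z_{n-1})$. By induction, $(Z_{n-1},Z_n)$ has the same law under $\pi$ and $\pi^\flat$, so $J(\pi^\flat)=J(\pi)$. If $\pi\in\Pbc$, conditioning \eqref{eq:bc} on $Z_{n-1}$ shows that $\pi^\flat\in\Mbc$. By Step~1 and lower semi-continuity, $J$ has a minimizer $\pi$ on $\Pbc$, and $\pi^\flat$ is another. Since $\Mbc\subseteq\cMbc\subseteq\Pbc$, the three minima agree. \qed

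\section{Omitted proofs in Section~\ref{sec:rel}}\label{app:rel}

\subsection{Proof of Lemma~\ref{lem:round}}

\step{Step 1: Rounding one kernel.}
Fix $n$ and $h$, and drop them from the notation. Let $u:S\to[0,1]$ be the density of the common part $T\wedge Q^{(1)}$ with respect to $Q^{(1)}$. Let $u'$ be the density of $T'\wedge Q^{(2)}$ with respect to $Q^{(2)}$. Put
\[
K(\dd y,\dd y')=u(y)\,u'(y')\,Q(\dd y,\dd y'),\qquad \ell=1-|K|.
\]
Then $K^{(1)}\le T$ and $K^{(2)}\le T'$, and both differences have mass $\ell$. Therefore
\begin{equation}\label{eq:fill}
R=K+\frac{(T-K^{(1)})\otimes(T'-K^{(2)})}{\ell}\qquad(R=K\text{ if }\ell=0)
\end{equation}
is a coupling of $T$ and $T'$. Moreover $K\le Q$ and $K\le R$. From $1-uu'\le(1-u)+(1-u')$, Pinsker's inequality, and $\sqrt{s/2}+\sqrt{t/2}\le\sqrt{s+t}$, we get
\[
\ell\le\TV(T,Q^{(1)})+\TV(T',Q^{(2)})\le\sqrt{k}.
\]

To make the construction Borel in $h$, let $I_j(y)$ be the half-open dyadic cube of side $2^{-j}$ containing $y$, and take
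\[
u(y)=1\wedge\limsup_{j\to\infty}\frac{T(I_j(y))}{Q^{(1)}(I_j(y))},
\]
reading a ratio with zero denominator as $0$. By the differentiation theorem for measures, the ratios converge $Q^{(1)}$-almost everywhere to the density of the absolutely continuous part of $T$, so this is a version of $u$. Choose $u'$ in the same way. Then $K_n$ and $R_n$ are Borel kernels, and they are Markov if $Q_n$ is.

\step{Step 2: Summing the lost mass.}
The law $\gamma=R_0\otimes\cdots\otimes R_N$ satisfies \eqref{eq:bc}. Put $\kappa_n=K_0\otimes\cdots\otimes K_n$, and let $\kappa_{-1}$ be the unit mass on the empty history. The measure $\kappa_n$ is dominated by the law of $(Z_0,\dots,Z_n)$ under both $\pi$ and $\gamma$. Hence, for $\nu\in\{\pi,\gamma\}$,
\[
\TV(\pi,\gamma)\le1-|\kappa_N|=\sum_{n=0}^N\big(|\kappa_{n-1}|-|\kappa_n|\big)=\sum_{n=0}^N\int\ell_n\,\dd\kappa_{n-1}\le\sum_{n=0}^N\E_\nu[\ell_n(H_n)].
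\]
Since $\ell_n\le1\wedge\sqrt{k_n}$, this proves \eqref{eq:round}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\step{Step 1: A small penalty forces a small rounding error.}
Let $\pi\in\mathcal A$, and let $\gamma$ be its rounding from Lemma~\ref{lem:round}. We show that $\TV(\pi,\gamma)\to0$ as $\Pen(\pi)\to0$. By Cauchy--Schwarz, every path law $\nu$ satisfies
\begin{equation}\label{eq:cs}
\sum_{n=0}^N\E_\nu\Big[\sqrt{k_n(H_n)}\Big]\le\sqrt{(N+1)\,\Pen_\nu(\pi)}.
\end{equation}

In case (a), use \eqref{eq:round} and \eqref{eq:cs} with $\nu=\pi$. In case (c), use them with $\nu=\gamma$. There each of the two terms of $k_n$ depends on one path only, and $\gamma$ and $\rho$ have the same path marginals, so $\Pen_\gamma(\pi)=\Pen_\rho(\pi)$. In both cases,
\begin{equation}\label{eq:tv}
\TV(\pi,\gamma)\le\sqrt{(N+1)\,\Pen(\pi)}.
\end{equation}

In case (b), for $n<N$ put $p_n=T_n(H_n)(\{Y_n\})$ if $T_n$ is discrete, and $p_n=T_n'(H_n)(\{Y_n'\})$ otherwise. Then $p_n>0$ almost surely under $\rho$. As $p_n$ depends on one path only, it has the same law under $\gamma$ and $\rho$. For $\eta>0$, the event $G=\{p_n\ge\eta\text{ for all }n<N\}$ therefore satisfies
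\[
\gamma(G^c)\le\omega(\eta):=\sum_{n<N}\rho(p_n<\eta),\qquad\text{and}\qquad\lim_{\eta\downarrow0}\omega(\eta)=0.
\]
If $R$ is a coupling of $T$ and $T'$, and $T(\{y\})\ge\eta$, then for every Borel set $B$,
\[
R(\{y\}\times B)\le T'(B)\le\eta^{-1}(T\otimes T')(\{y\}\times B).
\]
The same holds with the coordinates exchanged. Summing over the finitely many such atoms gives $\mathbf 1_{\{p_n\ge\eta\}}R_n\le\eta^{-1}\,T_n\otimes T_n'$. Multiplying over $n<N$ gives $\E_\gamma[\mathbf 1_Gf(H_N)]\le\eta^{-N}\E_\rho[f(H_N)]$ for all Borel $f\ge0$. Each $k_n(H_n)$ is a function of $H_N$. So \eqref{eq:round} with $\nu=\gamma$ and \eqref{eq:cs} with $\nu=\rho$ yield
\[
\TV(\pi,\gamma)\le(N+1)\,\omega(\eta)+\eta^{-N}\sqrt{(N+1)\,\Pen(\pi)}.
\]
Since $\omega$ does not depend on $\pi$, we may let $\Pen(\pi)\to0$ and then $\eta\downarrow0$.

\step{Step 2: Passing to the limit.}
The Markov optimizer of Lemma~\ref{lem:bc} lies in $\mathcal A$ and has zero penalty. Hence $W_\beta$, which is nondecreasing in $\beta$, has a limit $W_\infty\le\Wbc<\infty$. Let $\pi^j$ be almost minimizers for $\beta_j\to\infty$, with errors $\epsilon_j\to0$, and let $\gamma^j\in\Pbc$ be their roundings. Then
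\[
J(\pi^j)+\beta_j\,\Pen(\pi^j)\le W_\infty+\epsilon_j .
\]
Since $J\ge0$, we have $\Pen(\pi^j)\to0$, and Step~1 gives $\TV(\pi^j,\gamma^j)\to0$. The two sequences thus have the same weak limit points. By compactness of $\Pbc$, limit points exist and lie in $\Pbc$. They lie in $\cMbc$ if the $\pi^j$ are Markov, because then $\gamma^j\in\Mbc$. Along any subsequence with weak limit $\pi^*$,
\[
\Wbc\le J(\pi^*)\le\liminf_jJ(\pi^j)\le W_\infty\le\Wbc .
\]
Equality holds throughout, which proves (i) and (ii). \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

We have just seen that $W_\beta\le\Wbc$. Let $\pi\in\mathcal A$ have finite penalty, put $s=\sqrt{\Pen(\pi)}$, and let $\gamma$ be its rounding. Then $J(\pi)\ge J(\gamma)-M\,\TV(\pi,\gamma)$, so \eqref{eq:tv} gives
\[
F_\beta(\pi)\ge\Wbc-M\sqrt{N+1}\,s+\beta s^2\ge\Wbc-\frac{(N+1)M^2}{4\beta}.
\]
Taking the infimum over $\pi$ completes the proof. \qed

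\section{Omitted proofs in Section~\ref{sec:sharp}}\label{app:sharp}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Fix $n<N$ such that neither $T_n$ nor $T_n'$ is discrete. Let $D(h)$ and $D'(h)$ be the nonatomic parts of $T_n(h)$ and $T_n'(h)$. They are Borel kernels, because $(h,y)\mapsto T_n(h)(\{y\})$ and its primed analogue are Borel. Under $\rho$ their masses are independent, and each is positive with positive probability. Thus
\[
\alpha:=\E_\rho\big[|D(H_n)|\wedge|D'(H_n)|\big]>0.
\]

\step{Step 1: A rare set that a coupling visits often.}
Fix an integer $m>16/\alpha^2$. We find a Borel set $A\subseteq S\times S$ and a Markov kernel $R$ with marginals $T_n,T_n'$ such that
\begin{equation}\label{eq:rare}
\E_\rho[R(H_n)(A)]\ge\alpha/2,\qquad\rho(Z_n\in A)\le m^{-1/2}.
\end{equation}
Give each dyadic cube of side $2^{-j}$ an independent uniform color in $\{1,\dots,m\}$. This defines a random map $\chi$ on $S$. Let $\chi'$ be an independent copy, and write $\mathbf E$ for expectation over both colorings. The set $A=\{(y,y'):\chi(y)=\chi'(y')\}$ satisfies $\mathbf E\,\rho(Z_n\in A)=1/m$.

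For fixed $h$, let $\tau_i$ and $\tau_i'$ be the restrictions of $T_n(h)$ to $\{\chi=i\}$ and of $T_n'(h)$ to $\{\chi'=i\}$. With $0/0=0$, the measure
\[
K=\sum_{i=1}^m\frac{\tau_i\otimes\tau_i'}{|\tau_i|\vee|\tau_i'|}
\]
is concentrated on $A$ and has marginals dominated by $T_n(h)$ and $T_n'(h)$. Formula \eqref{eq:fill} completes it to a coupling $R(h)$, which depends on $h$ only through $z_{n-1}$ and satisfies
\[
R(h)(A)\ge\sum_{i=1}^m|\tau_i|\wedge|\tau_i'|\ge\sum_{i=1}^mD(\chi=i)\wedge D'(\chi'=i).
\]
The random variable $D(\chi=i)$ has mean $|D|/m$. Its variance is at most $\sum_ID(I)^2$, summed over the cubes. As $j\to\infty$, this sum decreases to the $D\otimes D$-measure of the diagonal, which is zero. The same holds for $D'$. So the right side above tends to $|D|\wedge|D'|$ in mean. By Fubini's theorem and bounded convergence, for large $j$,
\[
\mathbf E\Big[\E_\rho[R(H_n)(A)]-\sqrt m\,\rho(Z_n\in A)\Big]\ge\frac{3\alpha}4-\frac1{\sqrt m}>\frac\alpha2 .
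\]
Fix colorings for which the bracket is at least $\alpha/2$. They satisfy \eqref{eq:rare}, because $R(h)(A)\le1$.

\step{Step 2: Violating the constraint on that set.}
Choose $x\in S$ with $\mu_{n+1}(\{x\})=0$. Let $c_{n+1}(y,y')=1\wedge L\|y-x\|$, and let all other costs vanish. Every coupling has cost $\int(1\wedge L\|y-x\|)\,\mu_{n+1}(\dd y)$, which tends to $1$ as $L\to\infty$. Fix $L$, independently of $m$, so that $\Wbc>1-\alpha/8$.

Define $\pi\in\Prel$ by using the product kernels $T_i\otimes T_i'$, with two exceptions:
\[
Q_n=\tfrac12\big(T_n\otimes T_n'+R\big),\qquad
Q_{n+1}=\tfrac12\big(T_{n+1}\otimes T_{n+1}'+\delta_{(x,x)}\big)\quad\text{when }z_n\in A.
\]
Since $\pi\ge\rho/4$, its reference penalty does not depend on the versions of its kernels. Only $k_{n+1}$ can be nonzero, and $k_{n+1}\le(2\log2)\mathbf 1_A(z_n)$. By \eqref{eq:rare}, $\Pen_\rho(\pi)\le(2\log2)\,m^{-1/2}$.

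The history $H_n$ has the same law under $\pi$ and $\rho$, so $\pi(Z_n\in A)\ge\alpha/4$ and $\pi(Y_{n+1}=x)\ge\alpha/8$. Therefore
\[
W_\beta\le F_\beta(\pi)\le1-\frac\alpha8+\frac{2\beta\log2}{\sqrt m}.
\]
Letting $m\to\infty$ gives $W_\beta\le1-\alpha/8<\Wbc$ for every $\beta$. \qed

\end{document}
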